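\documentclass[leqno]{amsart}
\usepackage{amssymb, amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qtq}[1]{\quad\text{#1}\quad}
\newcommand{\op}{\text{\upshape op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}

\begin{document}

\title[The most stably singular hermitian matrix]{Expanding flows, the spreading of eigenvalues,\\ and the most stably singular hermitian matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $X$ be an $n\times n$ GUE matrix, $n\geq 2$. We study which deterministic hermitian matrices $A$ make $A+X$ most likely to be singular, in two senses:

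(i) The eigenvalue density of $A+X$ at the origin is largest precisely at $A=0$ if $n$ is odd, and at $A=\pm x_nI$ if $n$ is even, where $x_n$ is the least positive zero of the Hermite polynomial $\He_n$. This is the case $\beta=2$ of a conjecture of Killip and Vi\c{s}an, who treated scalar $A$. We deduce it from a comparison principle: widening the spectral gaps of $A$ transports the eigenvalue density, and the law of each individual eigenvalue, by an expanding map.

(ii) For every $\eps>0$, the probability that $A+X$ lies within distance $\eps$ of a singular matrix is maximized only at $A=0$ if $n$ is odd, and only at non-zero scalar matrices if $n$ is even.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about two extremal problems for the random matrix $A+X$. Here $A$ is a deterministic $n\times n$ hermitian matrix, $n\geq2$, and $X$ is GUE, normalized to have density proportional to $\exp(-\frac12\tr X^2)$.

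The first problem is to maximize $R^{(1)}_A(0)$, where $R^{(1)}_A$ is the one-point function of $A+X$, that is, its mean eigenvalue density, of total mass $n$. It was posed by Killip and Vi\c{s}an \cite{KV}. Using an argument of Sonin, they found the best \emph{scalar} matrix: it is zero for odd $n$ and $\pm x_nI$ for even $n$, where $x_n$ is the least positive zero of $\He_n$. General $A$ was left open. Their Conjecture~3.5 concerns the time-one density at the origin of Dyson Brownian motion
\begin{equation}\label{E:DBM}
d\lambda_j = dB_j + \tfrac\beta2\sum_{k\neq j}\frac{dt}{\lambda_j-\lambda_k},\qquad \beta\geq0 .
\end{equation}
It asserts that this density is maximized only when all particles start at one point, and that this point is $0$ unless $\beta>1$ and $n$ is even, when it is $\pm x_{n,\beta}\neq0$. The matrix $A+X$ corresponds to $\beta=2$, and we prove the conjecture in this case for every $n$.

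The second problem is to maximize
$$
\PP\bigl\{\|(A+X)^{-1}\|_{\op}\geq \eps^{-1}\bigr\}
$$
for a given $\eps>0$; the first problem is its limit as $\eps\to0$. We show that at every $\eps$ the maximizers are scalar and that the dependence on parity persists. In particular, the least singular value of $A+X$ stochastically dominates that of $X$ for all hermitian $A$ if and only if $n$ is odd.

In both problems we pull the eigenvalues of $A$ apart and study the mean velocity of an eigenvalue of $A+X$, conditioned on its position. The main point is that this velocity increases with the position. The following standard fact shows why that is useful. Kim and Milman \cite{KimMilman} use the same mechanism to construct contractions.

\begin{lmm}\label{L:flow}
Let $\rho>0$ and $v$ be smooth functions on $[0,s_0]\times\R$, with $s_0>0$ and $v$ bounded. Suppose that
\begin{equation}\label{E:cont}
\partial_s\rho+\partial_x(v\rho)=0
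\end{equation}
and that $\partial_xv>0$ for $s>0$. Then there is a smooth bijection $T:\R\to\R$ with $T'>1$ and $\rho(s_0,T(x))\,T'(x)=\rho(0,x)$. In particular, $\rho(s_0,x)<\sup\rho(0,\cdot)$ for every $x$.
\end{lmm}

Indeed, let $T_s$ be the flow of $v$. Then $\partial_s\log T_s'(x)=(\partial_xv)(s,T_s(x))$, and \eqref{E:cont} says that $\rho(s,T_s(x))T_s'(x)$ does not depend on $s$. We take $T=T_{s_0}$.

Section~\ref{S:2} establishes the monotonicity of the velocity and solves the first problem (Theorems~\ref{T:disp} and~\ref{T:conj}). Section~\ref{S:3} reduces the second problem to scalar matrices (Theorem~\ref{T:eps}), and Section~\ref{S:4} decides when the zero matrix is optimal (Theorem~\ref{T:parity}). Precise statements and related work are given in those sections.

We end the introduction with an example in which everything is explicit: the conjecture for $n=2$ and all $\beta\geq0$. In this case $|\lambda_2-\lambda_1|/\sqrt2$ is a Bessel process of dimension $1+\beta$, started from some $r\geq0$ and independent of $\lambda_1+\lambda_2$. At time one, a uniformly chosen particle is therefore a translate of $(Y+\zeta)/\sqrt2$, where $\zeta\sim N(0,1)$ and $Y$ is independent of $\zeta$, with density
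$$
g(r,y)=C_\beta|y|^\beta e^{-(y^2+r^2)/2}j(ry).
$$
Here $j$ is the even solution of $j''+\beta j'/t=j$ with $j(0)=1$. It is the Laplace transform of a non-degenerate probability measure on $[-1,1]$, so $\omega=j'/j$ is bounded and strictly increasing. The equation for $j$ gives $\partial_rg+\partial_y[\omega(ry)g]=0$. Hence the density of $Y+\zeta$ obeys \eqref{E:cont}, with $r$ in place of $s$ and
$$
v(r,x)=\E\{\omega(rY)\mid Y+\zeta=x\},\qquad \partial_xv=\Cov\{\omega(rY),Y\mid Y+\zeta=x\}.
$$
This covariance is positive for $r>0$, so Lemma~\ref{L:flow} shows that maximizers have $r=0$.

If both particles start at the origin, the one-point function $R$ is a multiple of $e^{-x^2/2}w(x)$, where $w(x)=\E|x-\zeta|^\beta$ solves $w''+xw'=\beta w$. Thus
$$
\bigl(e^{3x^2/2}R'\bigr)'=(\beta-1-2x^2)\,e^{3x^2/2}R \qtq{and} R'(0)=0 .
$$
If $\beta\leq1$, then $R'<0$ on $(0,\infty)$. If $\beta>1$, then $R'$ is initially positive and, since $R$ decays, changes sign exactly once on $(0,\infty)$. This is the conjectured dichotomy.

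\section{The spreading of eigenvalues}\label{S:2}

Eigenvalues will always be listed in increasing order. Given hermitian matrices $A$ and $B$ with eigenvalues $a_j$ and $b_j$, we say that $A$ is \emph{more spread} than $B$ if
$$
a_{j+1}-a_j\geq b_{j+1}-b_j \quad\text{for all $1\leq j<n$},
$$
with strict inequality for some $j$. Every non-scalar matrix is more spread than zero. Our aim is to compare $A+X$ with $B+X$ under this hypothesis.

The order of magnitude of $\sup_AR^{(1)}_A(0)$ is known. The bound $C\sqrt n$, uniform in $A$, was proved by Pchelin \cite{Pchelin} and by Aizenman, Peled, Schenker, Shamis, and Sodin \cite{APSSS}, who also treat GOE. As explained in \cite{APSSS}, work of Shcherbina \cite{Shch,Shch2} yields the asymptotic constant $1/\pi$ under the restriction $\|A\|_{\op}=O(\sqrt n)$. We will find the exact supremum, and all matrices attaining it, for each $n$.

We need some correlation inequalities. Order $\R^d$ coordinatewise and write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. The four functions theorem of Ahlswede and Daykin \cite{AD}, in the form given by Karlin and Rinott \cite{KR}, reads as follows.

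\begin{thm}[\cite{AD,KR}]\label{T:AD}
Let $\sigma$ be a product of $\sigma$-finite measures on $\R$. If the measurable functions $f_1,\dots,f_4\geq0$ on $\R^d$ satisfy $f_1(z)f_2(z')\leq f_3(z\vee z')f_4(z\wedge z')$ for all $z,z'$, then
$$
\int f_1\,d\sigma\int f_2\,d\sigma\leq\int f_3\,d\sigma\int f_4\,d\sigma .
$$
\end{thm}

A function $f\geq0$ is \emph{log-supermodular} if $f(z)f(z')\leq f(z\vee z')f(z\wedge z')$. Non-negative functions of one coordinate and indicators of sublattices have this property, and it is preserved by products and pointwise limits. Theorem~\ref{T:AD} has three well-known consequences; see \cite{KR}.
\begin{itemize}
\item Integrating out some variables preserves log-supermodularity.
\item (Holley) If probability densities satisfy $f(z)g(z')\leq f(z\wedge z')g(z\vee z')$, then $\int Ff\leq\int Fg$ for all bounded non-decreasing $F$.
\item (FKG) Under a log-supermodular probability density, any two square-integrable non-decreasing functions have non-negative covariance.
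\end{itemize}
In the last two statements, monotonicity is only needed on a sublattice outside of which the densities vanish.

Let $W_d=\{z\in\R^d:z_1<\dots<z_d\}$, which is a sublattice, and let $\phi$ be the standard Gaussian density. For $a,\lambda\in W_d$, set
$$
\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)\qtq{and} D(a,\lambda)=\det\bigl[\phi(a_i-\lambda_j)\bigr],
$$
and extend both functions by zero. Below, $C$ denotes positive constants depending only on the dimension, $dU$ is normalized Haar measure, and $u_j$ is the $j$th column of $U$. The Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ} states that for $a,\lambda\in W_d$ and $A=\diag(a)$,
\begin{equation}\label{E:HCIZ}
\int_{U(d)}e^{\sum_j\lambda_j\langle u_j,Au_j\rangle}\,dU= C\,\frac{\det[e^{a_i\lambda_j}]}{\Delta(a)\Delta(\lambda)} .
\end{equation}

The first lemma is an instance of known inequalities for minors of totally positive matrices \cite{Skandera,KT}, and is closely related to the monotonicity of non-intersecting bridges in their endpoints \cite{CH}. We include a short proof.

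\begin{lmm}\label{L:D}
$D$ is log-supermodular on $\R^{2d}$ and $\Delta$ is log-supermodular on $\R^d$.
\end{lmm}

\begin{proof}
By the Karlin--McGregor formula \cite{KM}, $D(a,\lambda)$ is $\prod_i\phi(a_i-\lambda_i)$ times the probability that independent Brownian bridges from $a_i$ to $\lambda_i$ remain strictly ordered during $[0,1]$. Almost surely, two such bridges do not touch without crossing. So $D(a,\lambda)$ is the limit, as $N\to\infty$ through powers of two, of
$$
\int\prod_{l=0}^N 1_{W_d}(z^l)\prod_{l=1}^N\prod_{i=1}^d\sqrt N\,\phi\bigl(\sqrt N(z^l_i-z^{l-1}_i)\bigr)\,dz^1\cdots dz^{N-1},
$$
where $z^0=a$ and $z^N=\lambda$. Each factor is log-supermodular in $(z^0,\dots,z^N)$, which proves the first claim. The second follows because, by \eqref{E:HCIZ},
\begin{equation}\label{E:DtoDelta}
D(a,\lambda)/\Delta(a)\to C\Delta(\lambda)\prod_j\phi(\lambda_j)\quad\text{as $a\to0$ in $W_d$}.\qedhere
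\end{equation}
\end{proof}

Now let $A=\diag(a)$ and $H=\diag(h)$, and suppose that
\begin{equation}\label{E:hyp}
a_1\leq\dots\leq a_n,\qquad h_1\leq\dots\leq h_n,\qquad a_1<a_n,\qquad h_1<h_n .
\end{equation}
The matrix $H$ is the direction in which $A$ will be moved. For $y\in\R^{n-1}$, define
\begin{align*}
Z(y)&=\int_{U(n)}e^{\sum_{j<n}y_j\langle u_j,Au_j\rangle}\,dU,\\
V(y)&=\frac1{Z(y)}\int_{U(n)}\langle u_n,Hu_n\rangle\, e^{\sum_{j<n}y_j\langle u_j,Au_j\rangle}\,dU .
\end{align*}
As we will see, $V(y)$ is the mean velocity of an eigenvalue, given that the other eigenvalues are displaced from it by $y_1,\dots,y_{n-1}$.

\begin{lmm}\label{L:V}
Assume \eqref{E:hyp}. Then $\Delta(y)Z(y)$ is log-supermodular and $V$ is non-increasing on $W_{n-1}$. Moreover, $V$ is not constant on any non-empty open set.
\end{lmm}

\begin{proof}
For the first two claims we may assume, by continuity, that $a\in W_n$. Let $\mu_1,\dots,\mu_{n-1}$ be the eigenvalues of the compression of $A$ to $u_n^\perp$. Under Haar measure, $\mu$ has density $(n-1)!\,\Delta(\mu)/\Delta(a)$ on $Q=\prod_{j<n}(a_j,a_{j+1})$; see \cite{Bar}. By Cramer's rule, $\langle u_n,(z-A)^{-1}u_n\rangle=\prod_j(z-\mu_j)/\prod_i(z-a_i)$. Taking residues, we find that the $i$th entry of $u_n$ has squared modulus
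$$
w_i(\mu)=\frac{\prod_j(a_i-\mu_j)}{\prod_{l\neq i}(a_i-a_l)} .
$$
Thus $\langle u_n,Hu_n\rangle=F(\mu):=\sum_ih_iw_i(\mu)$. As $\sum_iw_i\equiv1$, on $Q$ we have
$$
\frac{\partial F}{\partial\mu_j}=-\sum_i\frac{h_i-h_j}{a_i-\mu_j}\,w_i(\mu)\leq0 .
$$
Indeed, numerator and denominator are both non-positive for $i\leq j$ and both non-negative for $i>j$.

Next, condition on $u_n$ and apply \eqref{E:HCIZ} on $u_n^\perp$. The two factors $\Delta(\mu)$ cancel, and for $y\in W_{n-1}$ we obtain
$$
\Delta(y)Z(y)=\frac{C}{\Delta(a)}\int_Q\det[e^{\mu_iy_j}]\,d\mu,\qquad
V(y)=\frac{\int_QF(\mu)\det[e^{\mu_iy_j}]\,d\mu}{\int_Q\det[e^{\mu_iy_j}]\,d\mu}.
$$
The determinant differs from $D(\mu,y)$ by positive factors depending on one coordinate each. By Lemma~\ref{L:D}, it is log-supermodular on $Q\times W_{n-1}$. Integrating in $\mu$ proves the first claim. For $y\leq y'$, Holley's inequality applies to the two corresponding probability densities on $Q$ and gives $V(y)\geq V(y')$.

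Lastly, $V$ is real-analytic on $\R^{n-1}$, so it suffices to show that it is not globally constant. Under Haar measure, the squared moduli of the entries of $u_n$ are uniformly distributed on the simplex. Since $\sum_{j\leq n}\langle u_j,Au_j\rangle=\tr A$,
\begin{align*}
\tfrac{d}{dt}V(-t,\dots,-t)\big|_{t=0}&=\Cov\bigl\{\langle u_n,Hu_n\rangle,\langle u_n,Au_n\rangle\bigr\}\\
&=\frac1{n^2(n+1)}\sum_{i<j}(h_j-h_i)(a_j-a_i),
\end{align*}
which is positive by \eqref{E:hyp}.
\end{proof}

We now return to $M=A+X$. Writing $M=U\diag(\lambda)U^*$, with independent uniform phases for the eigenvectors, the pair $(\lambda,U)$ has density
\begin{equation}\label{E:Weyl}
C\Delta(\lambda)^2\exp\bigl\{-\tfrac12\tr(M-A)^2\bigr\}.
\end{equation}
Single out one eigenvalue $x$, write the others as $x+y_j$ with $y\in W_{n-1}$, and reorder the columns of $U$ so that the eigenvector of $x$ comes last. Then $\tr AM=x\tr A+\sum_{j<n}y_j\langle u_j,Au_j\rangle$. Integrating over $U$, we see that the pairs $(x,y)$ have intensity
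$$
q(x,y)=Ce^{-\frac12\tr(A-xI)^2}\,\Delta(y)^2Z(y)\prod_{j<n}y_j^2\,e^{-\frac12y_j^2-xy_j},
$$
and that the conditional expectation of $\langle u_n,Hu_n\rangle$ given $(x,y)$ is $V(y)$.

By a \emph{box} we mean a product $J=J_1\times\dots\times J_{n-1}$ of open intervals, possibly unbounded, that meets $W_{n-1}$. We write $J\leq J'$ if $\inf J_j\leq\inf J'_j$ and $\sup J_j\leq \sup J'_j$ for all $j$. Set
$$
\rho_J(x)=\int_Jq(x,y)\,dy\qtq{and} v_J(x)=\frac1{\rho_J(x)}\int_JV(y)q(x,y)\,dy .
$$
These functions are smooth in $(a,x)\in\R^{n+1}$, with $\rho_J>0$ and $|v_J|\leq\|H\|_{\op}$. For $J=\R^{n-1}$, we have $\rho_J=R^{(1)}_A$. For $J=(-\infty,0)^{k-1}\times(0,\infty)^{n-k}$, the function $\rho_J$ is the density of $\lambda_k(M)$.

\begin{lmm}\label{L:v}
Assume \eqref{E:hyp}. Then $\partial_xv_J>0$ for every box $J$. Moreover, $v_J(x)\geq v_{J'}(x)$ whenever $J\leq J'$.
\end{lmm}

\begin{proof}
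By Lemmas~\ref{L:D} and~\ref{L:V}, $q(x,\cdot)$ is log-supermodular. If $J\leq J'$, $y\in J$, and $y'\in J'$, then $y\wedge y'\in J$ and $y\vee y'\in J'$. The second claim thus follows from Holley's inequality and the monotonicity of $V$.

For the first, we take covariances under the probability density proportional to $q(x,\cdot)1_J$. Differentiating the definition of $V$ shows $|\partial_jV|\leq\|A\|_{\op}\|H\|_{\op}$, so $\sum_jy_j+\delta V$ is non-decreasing for some $\delta>0$. Applying FKG to this function and $-V$ yields
$$
\partial_xv_J=\Cov\Bigl\{-V,\sum_jy_j\Bigr\}\geq\delta\Var V .
$$
The variance is positive by the last assertion of Lemma~\ref{L:V}.
\end{proof}

The comparison principle follows.

\begin{thm}\label{T:disp}
Let $A$ and $B$ be hermitian, with $A$ more spread than $B$, and let $X$ be GUE. Let $\rho_A,\rho_B$ be either the one-point functions of $A+X$ and $B+X$, or the densities of their $k$th eigenvalues for a fixed $1\leq k\leq n$. Then there is a smooth bijection $T:\R\to\R$ such that
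$$
T'(x)>1\qtq{and}\rho_A(T(x))\,T'(x)=\rho_B(x)\quad\text{for all $x\in\R$}.
$$
\end{thm}

\begin{proof}
By unitary invariance, we may take $A=\diag(a)$ and $B=\diag(b)$. Put $H=A-B$ and $A_s=B+sH$. The pair $(A_s,H)$ satisfies \eqref{E:hyp} for $0<s\leq1$.

The eigenvalue $\lambda_k(A_s+X)$ is $\|H\|_{\op}$-Lipschitz in $s$. For each $s$ it is almost surely simple, and then has derivative $\langle u,Hu\rangle$, where $u$ is a unit eigenvector. Let $J$ be the box corresponding to $\lambda_k$ and form $\rho_J$ and $v_J$ from $(A_s,H)$. For $\chi\in C_c^\infty(\R)$, dominated convergence gives
$$
\frac{d}{ds}\int\chi\rho_J\,dx=\E\bigl\{\chi'(\lambda_k)\langle u,Hu\rangle\bigr\}=\int\chi'v_J\rho_J\,dx .
$$
So $(\rho_J,v_J)$ solves \eqref{E:cont}. Summing over $k$ gives the same for $J=\R^{n-1}$. Now apply Lemmas~\ref{L:v} and~\ref{L:flow}.
\end{proof}

In other words, $\rho_A$ is strictly smaller than $\rho_B$ at corresponding quantiles. As $\lambda_k(A+X)$ has the law of $T(\lambda_k(B+X))$ and $T$ increases distances, we also obtain
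$$
\Var\lambda_k(A+X)>\Var\lambda_k(X)\quad\text{for every $k$ and every non-scalar $A$.}
$$
We can now solve the first problem.

\begin{thm}\label{T:conj}
Let $X$ be GUE. Put $x_n=0$ if $n$ is odd, and let $x_n$ be the least positive zero of $\He_n$ if $n$ is even. Then every hermitian $A$ satisfies
$$
R^{(1)}_A(0)\leq\kappa_n:=R^{(1)}_0(x_n),
$$
with equality if and only if $A=\pm x_nI$.
\end{thm}

\begin{proof}
If $A$ is not scalar, Theorem~\ref{T:disp} with $B=0$ gives $R^{(1)}_A(0)<\sup R^{(1)}_0$. If $A=tI$, then $R^{(1)}_A(0)=R^{(1)}_0(-t)$. By \cite[Theorem~3.4]{KV}, $R^{(1)}_0$ attains its maximum at $\pm x_n$, and nowhere else when $n$ is even.

Uniqueness for odd $n$ is contained in their proof, as follows. The function $\psi=(2\pi)^{-1/4}(n!)^{-1/2}\He_n(x)e^{-x^2/4}$ solves $\psi''+(n+\frac12-\frac14x^2)\psi=0$, and the Christoffel--Darboux formula gives $R^{(1)}_0=(\psi')^2+(n-\frac14x^2)\psi^2$. So Sonin's function $S=R^{(1)}_0+\frac12\psi^2$ has $S'=-\frac12x\psi^2$. For odd $n$ we have $\psi(0)=0$, and hence $R^{(1)}_0(x)\leq S(x)<S(0)=R^{(1)}_0(0)$ for $x\neq0$.
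\end{proof}

By translation, the mean number of eigenvalues of $A+X$ in an interval of length $\ell$ is at most $\kappa_n\ell$, and $\kappa_n$ is the best constant in this Wegner estimate. From \cite{KV}, $\kappa_{2l+1}=(2l+1)!/(\sqrt{2\pi}\,4^l\,l!^2)$. As $R^{(1)}_0$ is non-decreasing in $n$, it follows that $\kappa_n=\frac1\pi\sqrt n\,(1+O(1/n))$ for both parities.

\section{Nearly singular matrices}\label{S:3}

For $\eps>0$ and $1\leq m\leq n$, let
$$
P_m(A,\eps)=\PP\bigl\{\text{$A+X$ has at least $m$ eigenvalues in $[-\eps,\eps]$}\bigr\}.
$$
This is the probability that $A+X$ is within $\eps$, in operator norm, of a hermitian matrix of nullity at least $m$. The second problem of the introduction is the case $m=1$. The uniform bound $P_m(A,\eps)\leq(c\sqrt n\,\eps)^m/m!$, with $c$ an absolute constant, is proved in \cite{APSSS}.

For Gaussian noise with no symmetry constraint, the zero matrix is always extremal for the analogous problem. In the complex case this follows from \'Sniady's coupling of singular values \cite{Sniady}. The real case was proved in \cite{BKMS}, settling a conjecture of Sankar, Spielman, and Teng. The even-dimensional result of \cite{KV} rules out such a statement for GUE. We show instead that monotonicity holds once one optimizes over translations.

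One more correlation inequality is needed, in which the labels of the eigenvalues are offset by one. Let $p$ denote the density of the ordered eigenvalues of $A+X$, extended by zero outside $W_n$.

\begin{lmm}\label{L:shift}
For all $t,t'\in\R$ and $z,z'\in\R^{n-1}$,
\begin{equation}\label{E:shift}
p(t,z)\,p(z',t')\leq p(t,z\vee z')\,p(z\wedge z',t').
\end{equation}
\end{lmm}

\begin{proof}
We may assume $(t,z),(z',t')\in W_n$ and, by continuity, $a\in W_n$. By \eqref{E:HCIZ} and \eqref{E:Weyl}, $p(\lambda)=C\Delta(\lambda)D(a,\lambda)/\Delta(a)$. For large $N$, Lemma~\ref{L:D} in dimension $n+1$ gives
\begin{multline*}
D\bigl((a,N),(t,z,N)\bigr)\,D\bigl((-N,a),(-N,z',t')\bigr)\\
\leq D\bigl((a,N),(t,z\vee z',N)\bigr)\,D\bigl((-N,a),(-N,z\wedge z',t')\bigr),
\end{multline*}
because $(-N,a)\leq(a,N)$. As $N\to\infty$, the added row and column in each determinant tend to zero, except for their common entry $\phi(0)$. So $D(a,\cdot)$ satisfies \eqref{E:shift}. By \eqref{E:DtoDelta}, so does $\Delta$, since the factors $\phi(\lambda_j)$ on the two sides cancel. It remains to multiply the two inequalities.
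\end{proof}

\begin{thm}\label{T:eps}
Let $X$ be GUE, $\eps>0$, and $1\leq m\leq n$. If $A$ is more spread than $B$, then
$$
\max_{x\in\R}P_m(A-xI,\eps)<\max_{x\in\R}P_m(B-xI,\eps).
$$
Consequently, $P_m(\cdot,\eps)$ attains its maximum over all hermitian matrices, and every maximizer is scalar.
\end{thm}

\begin{proof}
Define $H$ and $A_s$ as in the proof of Theorem~\ref{T:disp}, and set
$$
G(s,x)=P_m(A_s-xI,\eps),\qquad \xi=x-\eps,\qquad\eta=x+\eps .
$$
The function $G$ is positive and continuous on $[0,1]\times\R$, and tends to zero uniformly as $|x|\to\infty$. So all the maxima in question are attained. It suffices to show that
\begin{equation}\label{E:goal}
\partial_sG(s,x)<0\qtq{whenever} 0<s\leq 1\ \text{ and }\ \partial_xG(s,x)=0,
\end{equation}
since the maximum of $G$ can then be attained only at $s=0$. The last assertion follows on taking $B=0$.

We first compute the derivatives of $G$. The argument used for Theorem~\ref{T:disp}, now with test functions on $W_n$, shows that the eigenvalue density of $A_s+X$ obeys
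$$
\partial_sp+\sum_k\partial_{\lambda_k}(V_kp)=0,\qtq{where} V_k(\lambda)=V\bigl((\lambda_j-\lambda_k)_{j\neq k}\bigr).
$$
By \eqref{E:Weyl}, $p$ and $V_kp$ are smooth up to $\partial W_n$, vanish there, and decay rapidly together with their derivatives.

We integrate this equation over the event defining $G$, which is a finite union of polyhedra. Its boundary faces inside $W_n$ are those on which one eigenvalue equals $\xi$ or $\eta$ and exactly $m-1$ lie in $(\xi,\eta)$. Classify these faces by the number $0\leq k\leq n-m$ of eigenvalues below $\xi$. Seen from the eigenvalue at $\xi$, respectively $\eta$, the others then lie in the box
\begin{align*}
J^-_k&=(-\infty,0)^k\times(0,2\eps)^{m-1}\times(2\eps,\infty)^{n-m-k},\\
J^+_k&=(-\infty,-2\eps)^k\times(-2\eps,0)^{m-1}\times(0,\infty)^{n-m-k}.
\end{align*}
Write $\rho_k^-,v_k^-$ for the values of $\rho_{J_k^-},v_{J^-_k}$ at $\xi$, and $\rho^+_k,v^+_k$ for the values of $\rho_{J_k^+},v_{J^+_k}$ at $\eta$. The divergence theorem gives
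\begin{equation}\label{E:dG}
\partial_sG=\sum_k\bigl(\rho^-_kv^-_k-\rho^+_kv^+_k\bigr)\qtq{and}\partial_xG=\sum_k\bigl(\rho^+_k-\rho^-_k\bigr).
\end{equation}
As $J^+_k\leq J^-_k$ and $J^-_{k+1}\leq J^-_k$, Lemma~\ref{L:v} shows that for $s>0$,
\begin{equation}\label{E:vk}
v^+_k>v^-_k\qtq{and}v^-_{k+1}\geq v^-_k .
\end{equation}

Next we claim that $\rho^+_k/\rho^-_k$ is non-decreasing in $k$. Fix $0\leq k<n-m$ and consider the following subsets of $\R^{n-1}$:
\begin{align*}
F^-&=(-\infty,\xi)^k\times\{\xi\}\times(\xi,\eta)^{m-1}\times(\eta,\infty)^{n-m-k-1},\\
F^+&=(-\infty,\xi)^k\times(\xi,\eta)^{m-1}\times\{\eta\}\times(\eta,\infty)^{n-m-k-1}.
\end{align*}
Let $\sigma$ be the product of $n-1$ copies of the sum of Lebesgue measure, $\delta_\xi$, and $\delta_\eta$. Then
$$
\rho^\pm_{k+1}=\int_{-\infty}^\xi\int_{F^\pm}p(t,z)\,d\sigma(z)\,dt,\qquad
\rho^\pm_{k}=\int_\eta^{\infty}\int_{F^\pm}p(z,t')\,d\sigma(z)\,dt' .
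$$
If $z\in F^-$ and $z'\in F^+$, then $z\vee z'\in F^+$ and $z\wedge z'\in F^-$. By Lemma~\ref{L:shift}, we may apply Theorem~\ref{T:AD} to
$$
f_1=p(t,\cdot)1_{F^-},\quad f_2=p(\cdot,t')1_{F^+},\quad f_3=p(t,\cdot)1_{F^+},\quad f_4=p(\cdot,t')1_{F^-}.
$$
Integrating the result over $t<\xi$ and $t'>\eta$ yields $\rho^-_{k+1}\rho^+_k\leq\rho^+_{k+1}\rho^-_k$, as claimed.

Finally, suppose $s>0$ and $\partial_xG=0$, so that $\sum\rho^+_k=\sum\rho^-_k$. Apply Chebyshev's sum inequality, with weights $\rho^-_k$, to the non-decreasing sequences $\rho^+_k/\rho^-_k$ and $v^-_k$. Together with \eqref{E:vk}, this gives
$$
\sum_k\rho^-_kv^-_k\leq\sum_k\rho^+_kv^-_k<\sum_k\rho^+_kv^+_k .
$$
In view of \eqref{E:dG}, this proves \eqref{E:goal}.
\end{proof}

\section{The role of parity}\label{S:4}

It remains to compare scalar matrices, which we do for $m=1$. Let $f_k(x,\eps)$ be the logarithm of the probability that a $k\times k$ GUE matrix has no eigenvalue in $[\xi,\eta]=[x-\eps,x+\eps]$, so that
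$$
P_1(-xI,\eps)=1-e^{f_n(x,\eps)} .
$$
The function $f_k$ is real-analytic for $\eps\geq0$ and even in $x$. It vanishes at $\eps=0$ and is negative for $\eps>0$. As $x\to\infty$, it tends to zero uniformly for bounded $\eps$. We use both sets of variables, with $\partial_x=\partial_\xi+\partial_\eta$ and $\partial_\eps=\partial_\eta-\partial_\xi$.

The ordinary differential equation behind Sonin's argument will be replaced by two minimum principles in the $(x,\eps)$ plane. They rest on identities of a kind familiar from the integrable theory of gap probabilities \cite{TW}, which we derive in the form we need.

Let $\psi_0,\psi_1,\dots$ be obtained by orthonormalizing $t^ke^{-t^2/4}$ in $L^2(\R\setminus[\xi,\eta])$, with positive leading coefficients. These functions satisfy a recurrence
$$
t\psi_k=c_{k+1}\psi_{k+1}+\alpha_k\psi_k+c_k\psi_{k-1},\qquad c_k>0\ \text{ for $k\geq1$},
$$
and $K_k(t,t')=\sum_{j<k}\psi_j(t)\psi_j(t')$ obeys the Christoffel--Darboux formula \cite{Szego}
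\begin{equation}\label{E:CD}
(t-t')K_k(t,t')=c_k\bigl[\psi_k(t)\psi_{k-1}(t')-\psi_{k-1}(t)\psi_k(t')\bigr].
\end{equation}

\begin{lmm}\label{L:id}
For $k\geq1$ and $\eps>0$, and with $f_0=0$,
\begin{gather}
\alpha_{k-1}=\partial_x(f_{k-1}-f_k)=\psi_{k-1}(\eta)^2-\psi_{k-1}(\xi)^2,\label{E:alpha}\\
\partial_\eta\partial_xf_k=c_k\psi_k(\eta)\psi_{k-1}(\eta),\qquad
\partial_\xi\partial_xf_k=-c_k\psi_k(\xi)\psi_{k-1}(\xi),\label{E:mixed}\\
k+\partial_x^2f_k=c_k^2=k\exp\{f_{k+1}+f_{k-1}-2f_k\},\label{E:Toda}\\
\partial_\eps^2f_k=\partial_x^2f_k-\eps^{-2}(\partial_x^2f_k)^2+\eps^{-2}c_k^2\alpha_k\alpha_{k-1}.\label{E:PDE}
\end{gather}
\end{lmm}

\begin{proof}
All integrals in this proof are over $\R\setminus[\xi,\eta]$. Let $\Gamma_k$ and $\widetilde\Gamma_k$ be the matrices with entries $\int t^{i+j}e^{-t^2/2}\,dt$ and $\int t^{i+j+1}e^{-t^2/2}\,dt$, where $0\leq i,j<k$. By Heine's formula, $e^{f_k}=C\det\Gamma_k$. The derivatives of $\Gamma_k$ in $\xi$ and $\eta$ have rank one, and so
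\begin{equation}\label{E:first}
\partial_\xi f_k=K_k(\xi,\xi),\qquad\partial_\eta f_k=-K_k(\eta,\eta),\qquad\partial_\xi\partial_\eta f_k=K_k(\xi,\eta)^2 .
\end{equation}
On the other hand, translating the eigenvalues by $x$ in the integral defining $e^{f_k}$ shows that $-\partial_xf_k$ is the conditional mean of their sum:
\begin{equation}\label{E:trace}
\partial_xf_k=-\int tK_k(t,t)\,dt=-\tr\bigl(\Gamma_k^{-1}\widetilde\Gamma_k\bigr)=-\sum_{j<k}\alpha_j .
\end{equation}
These two displays give \eqref{E:alpha}. Differentiating the trace in \eqref{E:trace}, we find
$$
\partial_\eta\partial_xf_k=\eta K_k(\eta,\eta)-\int tK_k(\eta,t)^2\,dt=\int(\eta-t)K_k(\eta,t)^2\,dt .
$$
By \eqref{E:CD} and orthonormality, this equals $c_k\psi_k(\eta)\psi_{k-1}(\eta)$. The derivative in $\xi$ is computed in the same way, which proves \eqref{E:mixed}.

Adding the two identities in \eqref{E:mixed} and using orthonormality,
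\begin{equation}\label{E:r}
\partial_x^2f_k=c_k\bigl[\psi_k\psi_{k-1}\bigr]_\xi^\eta=-c_k\int(\psi_k\psi_{k-1})'\,dt=c_k^2-k .
\end{equation}
Moreover, $c_k^2=\det\Gamma_{k+1}\det\Gamma_{k-1}/(\det\Gamma_k)^2$, which equals $k$ when $\eps=0$. This gives \eqref{E:Toda}.

Lastly, combine \eqref{E:CD}, \eqref{E:alpha}, and \eqref{E:r} with the algebraic identity
$$
(s_1t_2-s_2t_1)^2=(s_1t_1-s_2t_2)^2-(s_1^2-s_2^2)(t_1^2-t_2^2)
$$
to get $4\eps^2K_k(\xi,\eta)^2=(\partial_x^2f_k)^2-c_k^2\alpha_k\alpha_{k-1}$. As $\partial_\eps^2=\partial_x^2-4\partial_\xi\partial_\eta$, \eqref{E:PDE} now follows from \eqref{E:first}.
\end{proof}

Sonin's function $S$ from the proof of Theorem~\ref{T:conj} is the average of the GUE one-point functions in dimensions $n$ and $n+1$. The next lemma extends its monotonicity to positive $\eps$.

\begin{lmm}\label{L:pair}
For $k\geq1$ and $\eps>0$, the function $f_k+f_{k+1}$ is strictly increasing in $x\geq0$.
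\end{lmm}

\begin{proof}
The region $x,\eps\geq0$ is $\eta\geq|\xi|$, and $\Sigma=\partial_x(f_k+f_{k+1})$ vanishes on its boundary. By \eqref{E:mixed} and the recurrence,
$$
\partial_\eta\Sigma=(\eta-\alpha_k)\psi_k(\eta)^2\qtq{and}\partial_\xi\Sigma=(\alpha_k-\xi)\psi_k(\xi)^2 .
$$
When $\xi<\eta$, these two derivatives cannot both be negative.

Fix $\eta_0>|\xi_0|$ and $\delta>0$, and minimize $\Sigma+\delta(\xi+\eta)$ over the compact set $\{|\xi|\leq\eta\leq\eta_0,\ \xi\leq\xi_0\}$. At a minimizer with $\eta>|\xi|$, either variable could be decreased within this set, so both derivatives of $\Sigma$ would be at most $-\delta$. The minimum is therefore attained where $\eta=|\xi|$, and so is non-negative. Sending $\delta\to0$ gives $\Sigma(\xi_0,\eta_0)\geq0$. The monotonicity is strict because $f_k+f_{k+1}$ is analytic and non-constant in $x$.
\end{proof}

\begin{lmm}\label{L:centre}
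For every $\eps>0$, $\partial_x^2f_n(0,\eps)<0$ if $n$ is even, and $\partial_x^2f_n(0,\eps)\geq\eps^2$ if $n$ is odd.
\end{lmm}

\begin{proof}
Put $x=0$ and $r_0=\partial_x^2f_n(0,\eps)$. The weight is now even, so all $\alpha_k$ vanish and $r_0=2c_n\psi_n(\eps)\psi_{n-1}(\eps)$ by \eqref{E:r}. The polynomial factor of $\psi_k$ has the form $\pi(t^2)$ or $t\pi(t^2)$, where $\pi$ is an orthogonal polynomial of degree $\lfloor k/2\rfloor$ for a weight on $(\eps^2,\infty)$. All zeros of $\pi$ lie in that interval, so $\psi_k(\eps)$ has the sign $(-1)^{\lfloor k/2\rfloor}$. Hence $(-1)^{n-1}r_0>0$.

Next, $\Gamma_n$ splits into an even and an odd block. By Heine's formula, the determinant of each has the form
$$
\int_{\eps<t_1<\dots<t_l}C\prod_{i<j}(t_j-t_i)^2(t_j+t_i)^2\prod_jt_j^{\nu}e^{-t_j^2/2}\,dt,\qquad\nu\in\{0,2\}.
$$
The integrand is log-concave and the region is convex in $(\eps,t)$. By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Prekopa}, $f_n(0,\eps)$ is concave in $\eps$. Now \eqref{E:PDE} gives $r_0-\eps^{-2}r_0^2\leq0$. For odd $n$ we have $r_0>0$, and so $r_0\geq\eps^2$.
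\end{proof}

We can now answer the second question of the introduction.

\begin{thm}\label{T:parity}
Let $X$ be GUE and $\eps>0$. If $n$ is odd, then every hermitian $A\neq0$ satisfies
$$
\PP\bigl\{\|(A+X)^{-1}\|_{\op}\geq\eps^{-1}\bigr\}<\PP\bigl\{\|X^{-1}\|_{\op}\geq\eps^{-1}\bigr\}.
$$
If $n$ is even, the left-hand side attains its maximum over hermitian $A$, and every maximizer is a non-zero multiple of the identity.
\end{thm}

\begin{proof}
By Theorem~\ref{T:eps}, the maximizers are the matrices $-xI$ for which $x$ minimizes $f_n(\cdot,\eps)$. For even $n$, Lemma~\ref{L:centre} excludes $x=0$. So let $n$ be odd. We must show that
$$
d(x,\eps):=f_n(x,\eps)-f_n(0,\eps)>0\quad\text{for all $x,\eps>0$}.
$$

We first claim that, for $x,\eps>0$,
\begin{equation}\label{E:maxprin}
d\leq0\ \text{ and }\ \partial_xd=0\qtq{imply}\partial_\eps^2d<0 .
\end{equation}
At such a point, put $r=\partial_x^2f_n(x,\eps)$ and $r_0=\partial_x^2f_n(0,\eps)$. By \eqref{E:Toda},
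$$
n+\partial_x^2f_n=n\exp\bigl\{(f_{n+1}+f_n)+(f_n+f_{n-1})-4f_n\bigr\}.
$$
As $d\leq0$, Lemmas~\ref{L:pair} and~\ref{L:centre} give $r>r_0\geq\eps^2$. As $\partial_xf_n=0$, \eqref{E:alpha} and Lemma~\ref{L:pair} give
$$
\alpha_n=-\partial_x(f_n+f_{n+1})\leq0\leq\partial_x(f_{n-1}+f_n)=\alpha_{n-1}.
$$
Both of these coefficients vanish at $(0,\eps)$. So by \eqref{E:PDE},
$$
\partial_\eps^2d\leq\bigl(r-\eps^{-2}r^2\bigr)-\bigl(r_0-\eps^{-2}r_0^2\bigr)=(r-r_0)\bigl(1-\eps^{-2}(r+r_0)\bigr)<0,
$$
which proves \eqref{E:maxprin}.

Next we show that $d$ is bounded below on $[0,\infty)^2$. For bounded $\eps$ this follows from $d\geq f_n$, so consider large $\eps$. As $t\to\infty$,
$$
\PP\{\tr X^2\geq t^2\}\leq e^{-t^2/2+o(t^2)}\qtq{and}\PP\{\lambda_n(X)<-t\}\geq e^{-nt^2/2+o(t^2)} .
$$
For the second bound, integrate the Gaussian density over the unit ball centered at $-(t+2)I$. Let $\Omega$ be the event that all eigenvalues of $X$ satisfy $|\lambda_j|>\eps$. The two bounds show that $\PP(\Omega)=e^{-n\eps^2/2+o(\eps^2)}$.

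If $x\geq\eps/n$ and $\eps$ is large, then
$$
e^{f_n(x,\eps)}\geq\PP\{\lambda_n(X)<-(1-\tfrac1n)\eps\}\geq\PP(\Omega),
$$
and so $d\geq0$. To treat smaller $x$, suppose that $\Omega$ occurs and $|\tr X|<\eps/2$. Since $n$ is odd, $|\sum_j\operatorname{sgn}\lambda_j|\geq1$. This forces $\sum_j(|\lambda_j|-\eps)>\eps/2$, and hence $\tr X^2\geq(n+1)\eps^2$. The conditional probability of this given $\Omega$ tends to zero. By symmetry, $\PP\{\tr X\leq-\eps/2\mid\Omega\}\geq\frac14$ for large $\eps$. Translating the Gaussian measure, we conclude that for $0\leq x\leq\eps/n$,
$$
e^{d(x,\eps)}=e^{-nx^2/2}\,\E\bigl\{e^{-x\tr X}\mid\Omega\bigr\}\geq\tfrac14e^{x(\eps-nx)/2}\geq\tfrac14 .
$$
Thus $d$ is bounded below.

Now suppose that $d$ is negative somewhere. Then so is $d+\delta\eps$ for some $\delta>0$. The function $d$ is bounded below, vanishes on both axes, and satisfies $\liminf_{x\to\infty}d\geq0$ uniformly for bounded $\eps$. Therefore $d+\delta\eps$ attains a negative minimum at a point with $x,\eps>0$. There $d<0$, $\partial_xd=0$, and $\partial_\eps^2d\geq0$, contradicting \eqref{E:maxprin}. So $d\geq0$. A zero of $d$ with $x,\eps>0$ would be a local minimum, which \eqref{E:maxprin} also excludes.
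\end{proof}

We close with what has not been proved. For even $n$ and $\eps>0$, we have not located the optimal scalar, nor shown that it is unique up to sign. For $m\geq2$, we know only that the maximizers of $P_m$ are scalar. Finally, our results do not cover the conjecture of Killip and Vi\c{s}an when $\beta\neq2$ and $n\geq3$: the cancellation of $\Delta(\mu)$ in the proof of Lemma~\ref{L:V} is special to the complex field.

\end{document}
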